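# When the large-$N$ tensor bootstrap terminates, and why it cannot always converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the convergence of the large-$N$ positivity bootstrap for tensors with $D\ge3$ indices. A finite combinatorial test singles out the graphs that we call *unbalanced*. We consider models with non-negative couplings whose interactions are unbalanced and either mirror-symmetric or cyclic. These interactions include all melons of degree at most six and, for every $D$, infinitely many non-melonic graphs with enhanced scaling. Once an arbitrarily large spectral cutoff is imposed, each unbalanced moment is determined *exactly* by a finite truncation of the bootstrap. With an exponential bound on the moments in place of the cutoff, the bootstrap converges. Cyclic interactions need neither condition. For melonic interactions of degree at most six, we identify the resulting melonic moments with the limits of the convergent integrals. In the opposite direction, if couplings of both signs are allowed, we deduce from $\mathrm{MIP}^*=\mathrm{RE}$ that no algorithm producing valid bounds can converge for all convergent melonic models.

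## 1. Introduction

Random tensors generalize random matrices and generate random triangulations in higher dimensions [Gur17]. At the standard scaling, their perturbative large-$N$ limit is governed by melonic graphs and is Gaussian [Gur14]. Other interactions survive the limit only after an enhancement that has to be found family by family [Bon18, Bon19].

The positivity bootstrap combines Schwinger-Dyson equations with positive semidefinite matrices of moments. It was developed for lattice gauge theory and matrix models [AK17, Lin20, KZ22] and has recently reached tensors [LT26a, PPS26, LT26b]. Pérez Sánchez showed in perturbation theory that melonic moments depend only on their degree, first in melonic models [Pér26a] and then in arbitrary ones [Pér26b]. The latter article prepares the bootstrap for non-melonic interactions. It points out that the scalings are generally unknown, and that graphs can be cut in many more ways than have been used so far. We ask whether the method, with all these cuts available, determines the moments.

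The quartic model in $D=3$ shows what can happen. In the notation of [PPS26], two large-$N$ Schwinger-Dyson equations and two Cauchy-Schwarz inequalities read
$$m_2+3gm_4=1,\qquad m_4+g(m_6+2m_{6,d})=m_2,$$
$$m_4\ge m_2^2,\qquad m_2(m_6+2m_{6,d})\ge 3m_4^2 .$$
For $g\ge 0$, multiplying the second equation by $m_2$ gives $m_2^2\ge m_4(m_2+3gm_4)=m_4$. Hence $m_4=m_2^2$, and $m_2$ is determined. The very thin region found numerically in [PPS26] therefore has width zero for $g\geq0$. Our first result extends this phenomenon to non-convex and non-melonic models.

> **Theorem A** (informally stated, see Theorem 4.2). Suppose that the couplings are non-negative and that each interaction is unbalanced and either a mirror or a cyclic graph. With an arbitrarily large spectral cutoff, the large-$N$ bootstrap gives the exact moment of every unbalanced graph after finitely many steps. With an exponential bound on the moments instead, it converges. If all interactions are cyclic, it terminates without either condition.

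The theorem covers the three models bootstrapped in [PPS26], all single-trace quartic models of odd rank, and non-melonic interactions such as the hexagonal prism in $D=3$. Neither factorization nor the redundancy of melonic moments is assumed. Both come out of the constraints.

For melonic interactions of degree at most six, Theorem 6.1 shows that the solution is the large-$N$ limit of the integral, at all non-negative couplings. Melonic factorization was proven coefficientwise by Smith [Smi26], who lists a fixed-coupling version as open even for melonic models.

One could hope that further matrices would make the bootstrap converge in every model. This is impossible.

> **Theorem B** (informally stated, see Corollary 7.4). Allow rational couplings of both signs. For every algorithm that lists valid upper bounds on the large-$N$ two-point function of convergent melonic models, there is such a model whose two-point function tends to $1$, while no listed bound is smaller than $2$.

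For matrix models, uniqueness of bounded solutions of the loop equations is known at small coupling [GMS06] and under convexity [GS09]. The one-matrix bootstrap is analysed in [KZ22]. We are not aware of an earlier convergence theorem for the large-$N$ tensor bootstrap.

Several ingredients come from elsewhere. Positivity of mirror-symmetric invariants appears in [LR19, GJK24]. Our scaling criterion is related to the totally unbalanced bubbles of [Bon19], from which we borrow the adjective, and to the tree-like dominant pairings of [CCL26]. The use of the logarithm as a test function is familiar from geometric programming. Finite termination rests on a theorem of Scheiderer and Marshall [Sch05, Mar08], as it does for Lasserre's hierarchy [Nie14]. Theorem B uses [JNVWY20], in the spirit of the link between Connes' problem and trace inequalities [KS08, GH24].

## 2. Tensor models

Fix $D\ge3$ and let $\mathcal H=(\mathbb C^N)^{\otimes D}$. Throughout, $\operatorname{tr}$ is the normalized trace. The Gaussian measure $\mu_0$ on $\mathcal H$ has covariance $N^{1-D}$, so the rank-one operator
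$$P=N^{D-1}\,TT^*$$
has mean $1$ under $\mu_0$. The two-point function is the expectation of $\operatorname{tr}P=N^{-1}T\cdot\bar T$.

### 2.1. Tensor measures

A *graph* is a bipartite $D$-coloured graph, possibly disconnected or empty, which we identify with its invariant. It has $2p(G)$ vertices. Let $N^{q(G)}$ be the order of $\int G\,\mathrm d\mu_0$, and put $\hat G=N^{-q(G)}G$. Our models are
$$\mathrm d\mu\propto e^{-S^{\rm int}}\mathrm d\mu_0,\qquad S^{\rm int}=N^D\sum_jg_j\hat B_j,\tag{2.1}$$
with finitely many connected graphs $B_j$. We write $p_j=p(B_j)$, and $\mathbb E$ for the expectation. In the notation of [Pér26b], the scalings are $s_j=D-q(B_j)$. A connected melon has $q=1$.

### 2.2. Paired graphs

A *pairing* groups the vertices into a set $V$ of $p$ *nodes*, each made of one $T$ and one $\bar T$. The edges then define permutations $\sigma=(\sigma_1,\dots,\sigma_D)$ of $V$. Let $\#$ count cycles. For operators $X_v$ on $\mathcal H$ set
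$$\sigma[X]=N^{-\sum_c\#\sigma_c}\sum_{i_1,\dots,i_D:V\to\{1,\dots,N\}}\ \prod_{v\in V}(X_v)_{i_1(v)\dots i_D(v),\ i_1(\sigma_1v)\dots i_D(\sigma_Dv)} .$$
The normalization is fixed by $\sigma[1]=1$. Placing $P$ at all nodes gives the invariant, up to a power of $N$.

The *environment* of $v$ is the operator $\sigma^v[X]$, independent of $X_v$, such that $\sigma[X]=\operatorname{tr}(X_v\,\sigma^v[X])$. We use two operations.

- *Deletion* of $v$ sets $X_v=1$, which removes $v$ from its cycles.
- *Insertion* cuts one edge of each colour and places an environment $\sigma'^u[P]$ there. A closed line without vertices may serve as an edge. In each colour, the cycle of $\sigma'$ through $u$ loses $u$ and is spliced into the cycle that was cut.

Both operations preserve the normalization.

### 2.3. Wick contractions

Wick contractions of a paired graph are permutations $\pi$ of $V$, and
$$\int\sigma[P]\,\mathrm d\mu_0=\sum_\pi N^{f(\pi)-f(\mathrm{id})},\qquad f(\pi)=\sum_c\#(\sigma_c\pi^{-1}).\tag{2.2}$$
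Here $f(\pi)$ is the number of faces.

## 3. Unbalanced graphs and their scalings

We need a class of graphs whose scalings are known and on which the large-$N$ equations close.

For a partition $\mathcal P$ of $V$, let $U(\mathcal P)\subset\mathbb R^V$ consist of the vectors with zero sum on each block. Permutations are read as partitions into cycles, and $U_c=U(\sigma_c)$.

**Definition 3.1.** A paired graph is *unbalanced* if
$$\delta_\sigma(\mathcal P):=D\dim U(\mathcal P)-2\sum_c\dim\big(U(\mathcal P)\cap U_c\big)>0$$
for every partition $\mathcal P$ other than the partition into singletons.

**Lemma 3.2.** *For every paired graph, $f(\pi)\le f(\mathrm{id})-\delta_\sigma(\pi)$.*

*Proof.* Apply Sylvester's rank inequality to the concatenated rank factorizations of two matrices $A,A'$. It shows that $\operatorname{rk}(A-A')$ is at least $\operatorname{rk}A+\operatorname{rk}A'$, minus the dimensions of the intersections of their row spaces and of their column spaces.

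Take $A=\sigma_c-1$ and $A'=\pi-1$. Both spaces of $A$ equal $U_c$, and both spaces of $A'$ equal $U(\pi)$. Since $\operatorname{rk}(\sigma_c-\pi)=p-\#(\sigma_c\pi^{-1})$, we get
$$\#(\sigma_c\pi^{-1})\le\#\sigma_c-\dim U(\pi)+2\dim(U(\pi)\cap U_c).$$
Now sum over $c$. ∎

An unbalanced pairing is therefore the unique dominant Wick contraction of its graph $G$. We then call $G$ itself unbalanced, and $\hat G=\sigma[P]$.

**Lemma 3.3.** *Unbalanced graphs are closed under deletion, insertion and disjoint union. Moreover, let $\sigma$ be any paired graph on $V$ and let $\sigma'$ be unbalanced. If a block of $\mathcal P$ meets both graphs, then*
$$\delta_{\sigma\dot\cup\sigma'}(\mathcal P)\ge\delta_\sigma(\mathcal P|_V)+D.\tag{3.1}$$

*Proof.* For deletion, extend a partition by the singleton $\{v\}$. This does not change $\delta$.

Let $G$ arise by inserting $\sigma'^u$ into $\sigma$. Let $\phi$ be the linear map on vectors induced by collapsing $V$ to the point $u$. It maps $U(\mathcal P)$ onto $U(\mathcal P')$, where $\mathcal P'$ is the collapsed partition, and its kernel on $U(\mathcal P)$ is $U(\mathcal P|_V)$. Also $\phi\,U_c(G)\subset U_c(\sigma')$ and $U_c(G)\cap\mathbb R^V=U_c(\sigma)$. Rank-nullity gives
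$$\delta_G(\mathcal P)\ge\delta_\sigma(\mathcal P|_V)+\delta_{\sigma'}(\mathcal P').\tag{3.2}$$
If $U(\mathcal P)\neq0$, one of the two partitions on the right is non-trivial. This settles insertion.

A disjoint union is the insertion of $\sigma'\dot\cup\{u\}$ at an isolated node $u$. For a partition of this enlarged graph, $\delta$ equals that of its restriction to $\sigma'$ if $u$ is a singleton, and exceeds it by $D$ otherwise. The remaining claims follow from (3.2). ∎

**Proposition 3.4.** *If all $B_j$ are unbalanced, then for every graph $G$ each Taylor coefficient in the couplings of $\mathbb E[\hat G]$ has a finite large-$N$ limit.*

*Proof.* A coefficient of order $n$ is a finite sum over contractions $\pi$ of $G$ with $n$ interactions, each of them connected to $G$ in the resulting Feynman graph. Pair $G$ arbitrarily, and let $\pi_0$ be the first-return map of $\pi$ to its nodes, extended by the identity elsewhere.

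Replacing $(\sigma_c,\pi)$ by $(\sigma_c\pi_0^{-1},\pi\pi_0^{-1})$ only changes the pairing of $G$. We may thus assume that each cycle of $\pi$ contains at most one node of $G$.

Order the interactions so that each shares a cycle of $\pi$ with $G$ or with an earlier one. Applying (3.1) $n$ times gives $\delta(\pi)\ge Dn$. By Lemma 3.2 this compensates the factor $N^{Dn}$ from (2.1). Finally, the chosen pairing of $G$ has no more faces than a dominant one. Every term is therefore a constant times a non-positive power of $N$. ∎

**Definition 3.5.** A paired graph is a *mirror graph* if all $\sigma_c$ are involutions and their transpositions are the edges of a bipartite multigraph $Q$ on $V$, called its *half*. It is *cyclic* if $\sigma_c$ is one fixed $p$-cycle for all $c$ in a set $J$, and the identity for $c\notin J$.

A mirror graph consists of $Q$ and its conjugate, joined along their free indices. A cyclic graph has $\sigma[P]=\operatorname{tr}\rho_J^{\,p}$, where $\rho_J\succeq0$ is the normalized partial trace of $P$ over the colours outside $J$. Its environments equal $\rho_J^{\,p-1}$. In both cases the invariant is non-negative and the environments are Hermitian.

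**Example 3.6.** A cyclic graph with $|J|<D/2$ is unbalanced, since $\delta\ge(D-2|J|)\dim U(\mathcal P)$. For odd $D$ this includes every connected quartic graph. Melons arise by repeatedly inserting the matrices $\rho_c$, so they are unbalanced too. A connected melon of degree at most six is either cyclic or a mirror graph whose half is a path.

**Example 3.7.** A mirror graph is unbalanced if every non-empty $S\subset V$ induces in $Q$ a subgraph of cycle rank
$$b_1(S)<\tfrac{D-2}{4}\,|S|.$$
Indeed, let $U=U(\mathcal P)$ and let $S$ be the union of the non-singleton blocks. The kernel of the sum map $\bigoplus_c(U\cap U_c)\to U$ consists of circulations supported on $S$. Hence $\delta\ge(D-2)\dim U-2b_1(S)$, and $\dim U\ge|S|/2$.

For instance, $Q$ can be a two-coloured even cycle of length at least six. These graphs have $q=0$, so they are not melonic, and their scaling is $s=D$ rather than $D-1$. In $D=3$ they are the prisms. The cube is the borderline case and is not unbalanced.

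## 4. Schwinger-Dyson equations and positive semidefinite matrices

Until the end of Section 6, the interactions are unbalanced mirror or cyclic graphs, with pairings $\sigma_{(j)}$, and $g_j\ge0$. Put
$$K_j=\sum_u\sigma_{(j)}^u[P],\qquad K=1+\sum_jg_jK_j .$$
The derivative of the full action with respect to $\bar T$ is $N^{D-1}KT$. If $a=\sigma^v[P]$ is an environment of an unbalanced graph, integration by parts gives
$$\mathbb E\operatorname{tr}(PKa)=\mathbb E\operatorname{tr}a+\mathbb E\,r(a),\qquad r(a)=N^{-D}\operatorname{Tr}\big(h\mapsto(\partial_ha)T\big).\tag{4.1}$$
Here $\partial_h$ differentiates $T$ in the direction $h$ and leaves $\bar T$ fixed. There is a conjugate equation with $KP$ in place of $PK$.

The remainder is a sum of terms $N^tG$. At $g=0$, Lemma 3.2 and (4.1) show that its expectation is $O(1/N)$. Gaussian moments are positive, so each term has $t+q(G)\le-1$. By Proposition 3.4, the remainder drops out at large $N$ to all orders in the couplings.

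An *open graph* is a contraction of tensors with free indices, bare lines being allowed. Consider a finite sum $X=\sum_\alpha\lambda_\alpha N^{t_\alpha}X_\alpha$ of open graphs with the same free indices. Call it *admissible* if each $N^{t_\alpha+t_\beta}\langle X_\alpha,X_\beta\rangle$ equals $\hat G$ for an unbalanced graph $G$.

**Definition 4.1.** A *solution of level $n$* is a linear functional $m$, with $m(1)=1$, on the formal span of the $\hat C$ with $C$ unbalanced and $p(C)\le n$. It has to satisfy all instances of the following conditions that involve only such graphs.

- **(S)** The value $m(\sigma[P,\dots,Y,\dots,P])$ is the same for $Y=KP$, $Y=PK$ and $Y=1$.
- **(P)** $m(\langle X,X\rangle)\ge0$ for admissible $X$.

The solution has *cutoff* $\Lambda$ if it also satisfies:

- **(C)** $m(\langle X,(\Lambda-K)X\rangle)\ge0$ for admissible $X$, where $K$ acts on $D$ free indices, one of each colour.

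We abbreviate $m(C)=m(\hat C)$. All three conditions make sense by Lemma 3.3. On unbalanced graphs, (P) includes the matrices obtained by removing a vertex or cutting an edge [PPS26, LT26b, Pér26b]. Condition (C) expresses the bound $K\preceq\Lambda$.

Let $w\in(0,1]$ be the positive root of
$$w+\sum_jg_jp_jw^{p_j}=1.\tag{4.2}$$
Then $m(C)=w^{p(C)}$ satisfies (S). It satisfies (P) because all its Gram matrices are positive of rank one. It satisfies (C) for $\Lambda\ge1/w$, in particular for $\Lambda\ge1+\sum_jg_jp_j$. Since (S) determines formal power series recursively, this is the perturbative solution, continued to all non-negative couplings.

**Theorem 4.2.** *Let the interactions be connected unbalanced graphs, each of them mirror or cyclic, and let $g_j\ge0$.*

*(a) For each $\Lambda\ge1+\sum_jg_jp_j$ there is an integer $n_0$, depending on the model and on $\Lambda$, with the following property. Every solution of level $n\ge n_0$ with cutoff $\Lambda$ satisfies*
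$$m(C)=w^{p(C)}\qquad\text{for all unbalanced $C$ with }2p(C)-1\le n.$$

*(b) If all interactions are cyclic, this holds without cutoff and with $n_0=2\max_jp_j-1$.*

*(c) Fix $R\ge1$ and impose $|m(G)|\le R^{p(G)}$ instead of a cutoff. For each unbalanced $C$, the set of values of $m(C)$ allowed at level $n$ shrinks to $\{w^{p(C)}\}$ as $n\to\infty$.*

*If all interactions are melons, the statements remain true when the bootstrap is restricted to disjoint unions of melons.*

## 5. Termination of the bootstrap

The proof reduces the constraints to an inequality in finitely many commuting variables. Write
$$\tau(a)=m(\operatorname{tr}a),\qquad\omega(a)=m(\operatorname{tr}Pa),\qquad x=wK,\qquad L=w\Lambda .$$
Enlarging $\Lambda$ weakens (C), so we may assume $L>1$. Each statement below uses finitely many constraints, and is asserted at all levels that contain them.

Equation (4.2) gives the operator identity $(x-1)+\sum_jg_j(p_jw^{p_j-1}x-K_j)=0$. Hence, for any real polynomial $\psi$,
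$$\omega\big((x-1)\psi(x)\big)+\sum_jg_j\Delta_j=0,\qquad\Delta_j:=\omega\big((p_jw^{p_j-1}x-K_j)\psi(x)\big).\tag{5.1}$$

We shall also apply (S) to graphs in which powers of $K$ have been inserted. This gives the following rule, valid under $m$ at any node:
$$x^\alpha Px^\beta\ \text{ may be replaced by }\ w\,x^{\alpha+\beta-1}\qquad(\alpha+\beta\ge1).\tag{5.2}$$
In particular, $x$ and $P$ may be treated as commuting at each node.

**Lemma 5.1.** *Let $\varphi$ be a polynomial that is non-negative on $[0,L]$. Let $b=\rho_J^{\,i}$, with $i\ge0$ and $|J|<D/2$. Then $\omega(b\,\varphi(x))\ge0$. No cutoff is needed if $\varphi$ is a square.*

*Proof.* By the Markov-Lukács theorem, $\varphi(t)$ is a sum of terms $h(t)^2$ and $t(L-t)h(t)^2$. By (5.2), these contribute respectively
$$\omega\big(h(x)\,b\,h(x)\big)\qquad\text{and}\qquad w^2\,\tau\big(b\,h(x)(\Lambda-K)h(x)\big).$$
Up to a power of $N$, we have $b=YY^*$ for an open graph $Y$. The first expression is therefore non-negative by (P), and the second by (C). ∎

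**Lemma 5.2** (Cyclic interactions). *Suppose that*
$$\psi(t)\le t-1\le t\,\psi(t)\qquad\text{on }[0,L].\tag{5.3}$$
*Then $\Delta_j\ge0$ for cyclic $B_j$. For $\psi(t)=t-1$ no cutoff is needed.*

*Proof.* Put $p=p_j$ and $y=\rho_J/w$. Then
$$\frac{\Delta_j}{p\,w^{p-1}}=\omega\big(x\psi(x)-x+1\big)+\omega\big(y^{p-1}(x-1-\psi(x))\big)+\omega\big((1-y^{p-1})(x-1)\big).$$
Lemma 5.1 applies to the first two terms. For $\psi(t)=t-1$ they equal $\omega((x-1)^2)$ and $0$.

For any polynomial $h$, condition (S) gives $\omega(h(y)x)=w\,\tau(h(y))$. The definition of $\rho_J$ gives $\omega(h(y))=w\,\tau(yh(y))$. The third term thus equals
$$w\,\tau\big((1-y^{p-1})(1-y)\big)=w\sum_{i=0}^{p-2}\tau\big((1-y)\,y^i(1-y)\big),$$
which is non-negative by (P). ∎

The next lemma supplies the new positive semidefinite matrices. They arise from cutting an interaction along its mirror, after dressing each vertex with a power of $K$.

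**Lemma 5.3** (Mirror interactions). *Let $B_j$ be a mirror graph, with pairing $\sigma$ and $p$ nodes. Define a functional on $\mathbb R[t_1,\dots,t_p]$ by*
$$\Pi_j\big(t_1^{\alpha_1}\cdots t_p^{\alpha_p}\big)=m\big(\sigma[x^{\alpha_1}P,\dots,x^{\alpha_p}P]\big).$$
*Then $\Pi_j(h^2)\ge0$ and $\Pi_j(t_v(L-t_v)h^2)\ge0$ for all $h$ and $v$. For every polynomial $\psi$,*
$$\omega(K_j\psi(x))=\Pi_j\Big(\sum_v\psi(t_v)\Big),\qquad\Delta_j=\Pi_j\Big((t_1\cdots t_p-1)\sum_v\psi(t_v)\Big).\tag{5.4}$$

*Proof.* Let $V=V_+\dot\cup V_-$ be the bipartition of the half $Q$. Given linear maps $Y_v$ with values in $\mathcal H$, let $Q(Y)$ be the contraction along $Q$ of the $Y_v$ for $v\in V_+$ and the $\bar Y_v$ for $v\in V_-$. All remaining indices stay free. Comparing indices gives
$$N^{-f(\mathrm{id})}\langle Q(Y'),Q(Y)\rangle=\sigma[X],\qquad X_v=\begin{cases}Y_vY_v'^*&v\in V_+,\\ Y'_vY_v^*&v\in V_-.\end{cases}$$

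For $h=\sum_\alpha h_\alpha t^\alpha$, set
$$Y^\alpha_v=N^{(D-1)/2}x^{\alpha_v}T,\qquad X_h=N^{-f(\mathrm{id})/2}\sum_\alpha h_\alpha Q(Y^\alpha).$$
This sum is admissible by Lemma 3.3. By (5.2), $m(\langle X_h,X_h\rangle)=\Pi_j(h^2)$, so (P) gives the first inequality.

Next, at one node $v$ take $Y_v^\alpha=x^{\alpha_v}$ instead. This creates $D$ further free indices. We name the two parts so that $v\in V_-$ and let $K$ act on these indices. Rule (5.2) gives
$$w^2\,m\big(\langle X_h,(\Lambda-K)X_h\rangle\big)=\Pi_j\big(t_v(L-t_v)h^2\big),$$
so (C) gives the second inequality.

The first identity in (5.4) is the definition of the environments. Replacing $xP$ by $w$ at all nodes other than $v$ gives $\Pi_j(t_1\cdots t_p\,\psi(t_v))=w^{p-1}\omega(x\psi(x))$. The second identity follows. ∎

With $\psi=\log$, the last expression in (5.4) would have the form $(s-1)\log s$, which is non-negative. A sufficiently good polynomial substitute is enough.

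**Lemma 5.4.** *Given $\varepsilon>0$ and an integer $p_*$, there is a polynomial $\psi$ satisfying (5.3) such that, for all $p\le p_*$,*
$$H_p(t):=(t_1\cdots t_p-1)\sum_v\psi(t_v)+\varepsilon\sum_v(t_v-1)^2$$
*can be written as $s_0+\sum_vt_v(L-t_v)s_v$, where the $s_i$ are sums of squares.*

*Proof.* Choose $0<\eta<\min(e^{-1},L^{-p_*})$ and put $\psi_0(t)=\log\max(t,\eta)$. On $[0,L]^p$,
$$(t_1\cdots t_p-1)\sum_v\psi_0(t_v)\ge0.$$
This is clear if all $t_v\ge\eta$. Otherwise $\prod_vt_v\le\prod_v\max(t_v,\eta)\le1$, and both factors are non-positive.

Write $\psi_0(t)=t-1-(t-1)^2h_0(t)$. The function $h_0$ is continuous on $[0,L]$, with $h_0(1)=1/2$. It satisfies $h_0>0$ and $th_0<1$ throughout. Let $h$ be a polynomial uniformly close to $h_0$, and set $\psi(t)=t-1-(t-1)^2h(t)$. If the approximation is good enough, the two strict inequalities persist, which gives (5.3). Since $|t_1\cdots t_p-1|\le L^{p}$, we can also ensure
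$$H_p(t)\ge\frac\varepsilon2\sum_v(t_v-1)^2\qquad\text{on }[0,L]^p.$$
Thus $H_p$ vanishes on the box only at the interior point $(1,\dots,1)$, and its Hessian there is positive definite.

We now use the following theorem ([Sch05], [Mar08, Thm. 9.5.3]). Let a finitely generated quadratic module be Archimedean. Suppose that a polynomial is non-negative on the set defined by the generators, and that at each of its zeros in that set all generators are positive and its Hessian is positive definite. Then the polynomial belongs to the module.

The module generated by the $t_v(L-t_v)$ is Archimedean, because $L^2-t^2=(L-t)^2+2t(L-t)$. The theorem therefore applies to $H_p$. ∎

*Proof of Theorem 4.2.* Put $\mathcal E=\omega((x-1)^2)$, which is non-negative by (P).

(a) Take $\psi$ from Lemma 5.4, with $\varepsilon=1/(2L\Lambda)$ and $p_*=\max_jp_j$. We bound the terms of (5.1).

- By (5.3), $(t-1)\psi(t)\ge(t-1)^2/L$ on $[0,L]$. So the first term is at least $\mathcal E/L$, by Lemma 5.1.
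- For cyclic interactions, $\Delta_j\ge0$ by Lemma 5.2.
- For the other interactions, $\Pi_j(H_{p_j})\ge0$ by Lemmas 5.3 and 5.4. That is, $\Delta_j\ge-\varepsilon\,\omega(K_j(x-1)^2)$.

Each $\omega(K_j(x-1)^2)$ is non-negative, by Lemma 5.1 or 5.3. Lemma 5.1 also gives
$$\sum_jg_j\,\omega\big(K_j(x-1)^2\big)=\omega\big((K-1)(x-1)^2\big)\le\Lambda\mathcal E .$$
Hence $0\ge(1/L-\varepsilon\Lambda)\mathcal E$, and $\mathcal E=0$. The argument used a finite list of constraints that does not depend on $m$. Let $n_0\geq 2p_*-1$ be a level containing them.

Now let $a$ be the environment of a node $v$ in an unbalanced graph $C$ with $2p(C)-1\le n$. The Gram matrix of $(x-1)T$ and $aT$ is positive semidefinite and has a zero diagonal entry. Hence $\omega((x-1)a)=0$, and (S) gives
$$m(C)=\omega(a)=w\,\omega(Ka)=w\,\tau(a)=w\,m(C\setminus v).$$
Induction on $p(C)$ proves (a).

(b) Take $\psi(t)=t-1$. Then (5.1) and Lemma 5.2 give $\mathcal E=0$ without a cutoff. No graph with more than $2\max_jp_j-1$ nodes is used. Conclude as in (a).

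(c) By compactness, it suffices to treat a functional that solves all levels and obeys the exponential bound. For admissible $X$, condition (P) makes $m(\langle X,K^kX\rangle)$, $k\ge0$, the moment sequence of a positive measure on $\mathbb R$. This sequence is $O(\Lambda^k)$ for $\Lambda=1+\sum_jg_jp_jR^{p_j-1}$. The measure is therefore supported in $[-\Lambda,\Lambda]$. So (C) holds, and (a) applies.

Finally, disjoint unions of melons are closed under deletion and under insertion of melonic environments. This proves the last assertion. ∎

## 6. Melonic integrals at fixed coupling

Uniqueness for the bootstrap also yields results about the integrals themselves.

**Theorem 6.1.** *Let $g_j\ge0$, and let each $B_j$ be a cyclic melon or a melon of degree at most six. Then the convergent integral satisfies $\lim_N\mathbb E[\hat C]=w^{p(C)}$ for every disjoint union $C$ of melons.*

*Proof.* For an operator $b$ acting on the colours other than $c$, let $\Phi_c(b)$ be the $N\times N$ matrix obtained by tracing $TT^*b$ over those colours. Then $\Phi_c(1)=\rho_c$, and $\Phi_c$ preserves positivity. Also $\|\Phi_c(b)\|\le\varrho\|b\|$, where $\varrho=\max_c\|\rho_c\|$.

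A melonic environment $a$ is built from nested matrices $\Phi_c(b)$ by products, tensor products and normalized traces. If it has $k$ nodes, then $\|a\|\le\varrho^k$. Likewise $|\hat C|\le\varrho^{p(C)}$.

*The remainder.* Each of the $k$ occurrences of $T$ in $a$ belongs to one matrix $\Phi_c(b)$. The corresponding term of $h\mapsto(\partial_ha)T$ therefore factors as $L_2L_1$ through the space of $N\times N$ matrices. If $b$ has $l$ nodes, then
$$\|L_1h\|_{\rm HS}\le\varrho^{\,l+1/2}\|h\|,\qquad\|L_2M\|\le\varrho^{\,k-l-1}\|M\|\,(N\varrho)^{1/2}.$$
Compute the trace of $L_1L_2$ in an orthogonal basis of $N^2$ unitary matrices. Each diagonal entry is at most $\varrho^k$ in modulus, so
$$|r(a)|\le k\,N^{2-D}\varrho^k.\tag{6.1}$$

*The norm.* For $a=\rho_c^{\,k}$, direct differentiation gives
$$r(a)=N^{2-D}\sum_{i=0}^{k-1}\operatorname{tr}\rho_c^{\,i}\,\operatorname{tr}\rho_c^{\,k-i}\le\frac kN\operatorname{tr}\rho_c^{\,k}.$$
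Every environment of our interactions has the form $Y_c\otimes Y'$ with both factors positive. Moreover, either $Y_c$ is a power of $\rho_c$, or $Y'=1$. In both cases $\operatorname{tr}(\Phi_c(Y')Y_c\rho_c^{\,k})$ is the trace of a product of two positive matrices. Thus $\operatorname{tr}(PK\rho_c^{\,k})\ge\operatorname{tr}\rho_c^{\,k+1}$, and (4.1) yields
$$\mathbb E\operatorname{tr}\rho_c^{\,k+1}\le(1+k/N)\,\mathbb E\operatorname{tr}\rho_c^{\,k}.$$
For $k=\lfloor\sqrt N\rfloor$ we obtain $\mathbb E\varrho^k\le2DN$. Hence $\limsup_N\mathbb E\varrho^l\le1$ for each fixed $l$.

The moments are therefore bounded, and each of their limit points satisfies $|m(C)|\le1$. It satisfies (P), which holds at finite $N$. It satisfies (S) by (4.1) and (6.1). Theorem 4.2(c) identifies it. ∎

## 7. No bootstrap converges for all melonic models

We now allow couplings of both signs.

A *game* consists of a finite set $\mathsf Q$ of questions, answers $\mathsf A=\{1,\dots,k\}$, a probability $\nu$ on $\mathsf Q^2$, and a set of *losing pairs* $((\xi,a),(\xi',a'))$ with $\nu(\xi,\xi')>0$. A *strategy* is a family of orthogonal projections $E_{\xi a}$ on a non-zero finite-dimensional space, with $\sum_aE_{\xi a}=1$ for each $\xi$. Its *loss* is the sum of $\nu(\xi,\xi')\operatorname{tr}(E_{\xi a}E_{\xi'a'})$ over the losing pairs.

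**Theorem 7.1** ([JNVWY20], see [GH24] for this synchronous form). *An algorithm assigns a game to each Turing machine, with the following property. If the machine halts, the infimum of the loss is $0$. Otherwise every strategy has loss at least $1/2$.*

Put $I=\mathsf Q\times\mathsf A$, and take Hermitian variables $z$ and $y_i$ for $i\in I$. Let $\mathcal R$ consist of the polynomials $\sum_ay_{\xi a}-z$ and $u^2-u$. Here $u$ ranges over $z$, the $y_i$, and the sums $y_i+y_{i'}$ for which $(i,i')$ is a losing pair or consists of two distinct answers to one question. Set
$$F=\lambda\sum_{r\in\mathcal R}\operatorname{tr}r^2-\operatorname{tr}z^2 .$$

**Lemma 7.2.** *One can compute an integer $\lambda\ge4$ such that, if the machine does not halt, $F\ge0$ on Hermitian matrices of every size.*

*Proof.* Let $\|A\|_2^2=\operatorname{tr}A^*A$ and $\epsilon^2=\sum_r\|r\|_2^2$. Write $A\approx A'$ if $\|A-A'\|_2\le c\,\epsilon$. Throughout, $c$ denotes constants computable from $k$.

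For real $t$ we have $|t-1_{t\ge1/2}|\le2|t^2-t|$. So each $u$ in the list above is $\approx$ a projection. In particular $z\approx Z$ and $y_i\approx E_i$ for projections $Z,E_i$, and $\sum_aE_{\xi a}\approx Z$.

For the listed pairs, $E_i+E_{i'}$ is $\approx$ a projection, so $E_iE_{i'}+E_{i'}E_i\approx0$. The squared norm of this anticommutator is at least $2\|E_iE_{i'}\|_2^2$. Hence $E_iE_{i'}\approx0$, and consequently $ZE_iZ\approx E_i$ for all $i$.

On the range of $Z$ consider $h_\xi=\sum_aa\,ZE_{\xi a}Z$, whose spectrum lies in $[0,k^2]$. Expanding products gives $\varphi(h_\xi)\approx\sum_a\varphi(a)E_{\xi a}$, both for the Lagrange polynomials $\varphi_a$ of $\mathsf A$ and for $\varphi_0(t)=\prod_a(t-a)$.

Let $\chi_a$ be the indicator of the points whose nearest element of $\mathsf A$ is $a$, with ties broken downwards. On $[0,k^2]$ we have $|\chi_a-\varphi_a|\le c|\varphi_0|$. Therefore $\chi_a(h_\xi)\approx E_{\xi a}$.

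If $Z\ne0$, the projections $\chi_a(h_\xi)$ form a strategy on its range, with loss at most $c\,\epsilon^2/\operatorname{tr}Z$. This loss is at least $1/2$. So in all cases $\operatorname{tr}Z\le2c\,\epsilon^2$, and $\operatorname{tr}z^2\le2\operatorname{tr}Z+8\epsilon^2\le\lambda\epsilon^2$ for a computable $\lambda$. ∎

**Theorem 7.3.** *Fix $D\ge3$. An algorithm assigns to each Turing machine a melonic model (2.1) with rational couplings, whose interaction is real and bounded below at each $N$, such that:*

- *if the machine does not halt, $\lim_N\mathbb E\operatorname{tr}P=1$;*
- *if it halts, $\liminf_N\mathbb E\operatorname{tr}P\ge2$.*

*Proof.* Let $d=2|I|$, and enumerate the integers $7,\dots,d+6$ as $t_{i,\pm}$. Write their mean as $1+\gamma$, so that $\gamma\ge6$. Let $\ell_i$ be a rational polynomial with
$$\ell_i(t_{i,\pm})=\pm\frac{d\;t_{i,\mp}}{t_{i,+}+t_{i,-}}$$
that vanishes at $1$ and at all $t_{i',\pm}$ with $i'\ne i$. Substitute
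$$z=(\rho_1-1)/\gamma,\qquad y_i=\Phi_1\big(\ell_i(\rho_2)\big)^2$$
in $F$. The result is an irrelevant constant plus a rational combination of normalized connected melons. We set $S^{\rm int}=\beta N^DF$, with $\beta=4(d+6)$.

The scalar function $\lambda(t^2-t)^2-t^2$ is negative only for $1/2<t<3/2$, where it exceeds $-3t/2$. Since $\rho_1\succeq0$ and $z\preceq\rho_1/6$, this gives
$$F\ge-\tfrac94\qquad\text{and}\qquad F\ge-\tfrac14\operatorname{tr}P.\tag{7.1}$$
In particular the integral converges.

For $W\succ0$, let $\mu_W$ be the centred complex Gaussian measure under which $P$ has mean $W$. Suppose that $W$ is a sum of boundedly many tensor products of bounded matrices. Wick's theorem and Lemma 3.2 then give $\int F\,\mathrm d\mu_W=F[W]+O(1/N)$, where $F[W]$ is obtained by replacing $P$ by $W$ at every node. With $H$ the relative entropy, the Gibbs variational principle gives
$$\beta\,\mathbb EF+N^{-D}H(\mu|\mu_0)\le\beta F[W]+\operatorname{tr}(W-1-\log W)+o(1).\tag{7.2}$$

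*The machine does not halt.* Take $W=1$. Then $z$ and all $y_i$ become zero, so $F[1]=0$. Since $F\ge0$ by Lemma 7.2, we get $H(\mu|\mu_0)=o(N^D)$. For $t=\mathbb E\operatorname{tr}P$, comparison with the Gaussian measure of covariance $W=t$ gives $H(\mu|\mu_0)\ge N^D(t-1-\log t)$. Hence $t\to1$.

*The machine halts.* For projections, $\|EE'+E'E\|_2^2\le4\operatorname{tr}EE'$. A strategy $(E_i)$ of small enough loss therefore has $F\le-3/4$ at $z=1$, $y_i=E_i$. Fix such a strategy.

Let $G_i$ be the $N\times N$ matrix made of as many copies of $E_i\oplus(-E_i)$ as fit, padded with zeros. It is traceless. Split the second colour by orthogonal projections $R_{i,\pm}$ of rank $N/d+O(1)$, and put
$$W=\sum_{i,\pm}(t_{i,\pm}\pm G_i)\otimes R_{i,\pm}\otimes1 .$$
Under the replacement $P\to W$:

- $\rho_2$ becomes $\sum t_{i,\pm}R_{i,\pm}$;
- $z$ becomes $1+O(1/N)$;
- $\Phi_1(\ell_i(\rho_2))$ becomes $G_i+O(1/N)$.

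Thus $F[W]\le-3/4+o(1)$. Since $1\preceq W\preceq d+7$, the entropy term on the right of (7.2) is at most $d+6=\beta/4$, whatever the dimension of the strategy. Hence $\limsup_N\mathbb EF\le-1/2$, and (7.1) finishes the proof. ∎

**Corollary 7.4.** *Fix $D\ge3$. Suppose that an algorithm, given a convergent melonic model with rational couplings and real action, lists rational upper bounds for $\liminf_N\mathbb E\operatorname{tr}P$. Then there is such a model with $\lim_N\mathbb E\operatorname{tr}P=1$ for which every listed bound is at least $2$.*

*Proof.* Otherwise, on the models of Theorem 7.3, the algorithm would list a bound below $2$ exactly when the machine does not halt. Running it alongside the machine would decide the halting problem. ∎

## 8. Conclusion

For unbalanced mirror and cyclic interactions with non-negative couplings, positivity and the Schwinger-Dyson equations, together with a cutoff, force the single relation $\omega((wK-1)^2)=0$. All unbalanced moments follow from it. In these models the redundancy found in [Pér26b] extends from melons to all unbalanced graphs, and the bootstrap proves it by itself. For general melonic models, Corollary 7.4 shows that no effectively generated supply of valid constraints can achieve the same.

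Several questions remain open.

- The cube, $K_{3,3}$ and the necklaces with $|J|=D/2$ are not unbalanced, and Theorem 4.2 does not cover them. Nor does it cover melonic interactions that are neither mirror nor cyclic.
- Outside Theorem 6.1, we have identified the solution of the bootstrap with the continued perturbative solution. We have not proven that it is also the limit of the convergent integral.
- We have no estimate for $n_0$ in Theorem 4.2(a), and we do not know whether the cutoff can be removed there.

## Table of notation

| Symbol | Meaning |
|---|---|
| $P$, $\rho_J$ | $N^{D-1}TT^*$ and its normalized partial trace onto the colours $J$ |
| $p(G)$, $q(G)$, $\hat G$ | half the number of vertices, Gaussian exponent, $N^{-q(G)}G$ |
| $\sigma[X]$, $\sigma^v[X]$ | normalized paired graph, environment of the node $v$ |
| $f(\pi)$, $\delta_\sigma$ | number of faces, the quantity of Definition 3.1 |
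| $K$, $\Lambda$ | $1+\sum_jg_jK_j$ and its cutoff |
| $w$, $x$, $L$ | positive root of (4.2), $wK$, $w\Lambda$ |
| $\tau(a)$, $\omega(a)$ | $m(\operatorname{tr}a)$, $m(\operatorname{tr}Pa)$ |
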